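\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Lion and Man Game with Unique Geodesics:\\ the Critical Dimension of the Arena}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One pursuer and one evader move with the same maximal speed in a compact space in which every two points are joined by exactly one shortest path. Lion wins if he can come arbitrarily close to Man. We prove that Lion wins whenever such a space is homeomorphic to a subset of the plane. No curvature bound or betweenness property is needed. In dimension three and higher the corresponding statement fails even for almost Euclidean metrics. Every convex body in $\R^n$, $n\ge3$, carries a uniquely geodesic continuous Finsler metric in which Man escapes from every pair of distinct initial positions. This metric has the Euclidean boundary distances, and its bi-Lipschitz distortion can be made arbitrarily close to $1$. Thus uniqueness of geodesics guarantees capture on compact $n$-manifolds with boundary if and only if $n\le2$.
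\end{abstract}

\section{Introduction}

In Rado's lion-and-man game two players run in a closed disc with equal maximal speeds. Besicovitch found that Man can avoid exact capture forever \cite{Littlewood}. Nevertheless, Lion can reduce the distance below any prescribed $\varepsilon>0$, and this is what we call Lion's win. We ask which features of the arena are responsible for it.

The known answers form a chain of weaker and weaker convexity assumptions. Alexander, Bishop and Ghrist \cite{ABG} proved that simple pursuit, in which Lion runs towards the current position of Man, succeeds in compact CAT(0) spaces. Yufereva \cite{Yufereva} replaced the curvature bound by the betweenness property, which says that two geodesic segments overlapping at their ends form a geodesic segment. L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite{LNP} considered complete, locally compact, uniquely geodesic spaces with this property. They showed that in such spaces compactness, the fixed point property and the success of simple pursuit are equivalent. Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} obtained rates of capture in bounded spaces with a uniform version of betweenness. In the opposite direction, Bramson, Burdzy and Kendall \cite{BBK} showed that Man escapes in a suitably regular Euclidean domain containing a stable rubber band, that is, a loop which resists shortening.

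The natural next assumption in this chain is uniqueness of geodesics alone. It makes a compact arena contractible, and it makes shortest paths depend continuously on their endpoints. It does not make simple pursuit succeed (Example~3 below), but Lion is free to use other strategies.

We determine when this assumption suffices on manifolds. Lion wins in every compact uniquely geodesic space that embeds topologically in the plane (Theorem~\ref{th:plane}). For comparison, on a compact surface of genus zero with an arbitrary geodesic metric three pursuers are known to suffice \cite{Mohar}. For $n\ge3$, however, an arbitrarily small bi-Lipschitz change of the Euclidean $n$-ball keeps all geodesics unique, keeps all distances between boundary points, and lets Man escape from every pair of distinct initial positions (Theorem~\ref{th:escape}). If we only want to deprive Lion of his win, the change can be confined to an arbitrarily small ball, and its Hamiltonian can be taken $C^\infty$ (Theorem~\ref{th:local}).

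So the betweenness property in \cite{Yufereva,LNP} cannot be replaced by uniqueness of geodesics, even if all strategies are allowed and the arena is an almost Euclidean ball. Our metrics are Finsler: their unit balls are strictly convex but may have corners. We make no claim about Riemannian metrics or about several lions.

Several tools come from earlier work. Guarding a shortest path is due to Aigner and Fromme \cite{AF}. Gonz\'alez Hermosillo de la Maza and Mohar \cite{GM} observed that on a graph such a guard has time to spare when the path has no equally short bypass. Shortest paths from a base point were used to sweep simple polygons in \cite{IKK}. We describe Finsler metrics by enveloping functions, as Burago and Ivanov do in \cite{BI16}. The same authors noticed that geodesics fan out on leaving a strip whose norm has a corner \cite[Observation~3]{BI13}. The new point in our construction is that in dimension at least three a \emph{tilted} strip of this kind lets Man turn towards a side of his own choice without losing any of his lead.

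Section~\ref{sec:examples} contains examples, and Section~\ref{sec:segments} collects facts about geodesic segments. Section~\ref{sec:statement} fixes the rules, outlines the strategies and states the results. The proofs occupy Sections~\ref{sec:plane} and~\ref{sec:escape}, which are independent of each other.

\section{Simple Examples}
\label{sec:examples}

\paragraph{Example 1.} Let $K\subset\R^n$ be a convex body, that is, a compact convex set with nonempty interior. With the Euclidean metric, Lion wins by simple pursuit \cite{ABG,Yufereva}. This is the arena that we shall perturb.

\paragraph{Example 2.} Let $K$ be a circle of length $2\pi$, and let the players start at antipodal points. During $[k,k+1]$ Man moves to the point opposite to Lion's position at time $k$. The distance never falls below $\pi-2$. Here geodesics are not unique.

\paragraph{Example 3.} On the closed unit disc with polar coordinates $(r,\theta)$ consider the length element
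\[
|dr|+(r+r^2)\,|d\theta|.
\]
Take two points with radii $r_1,r_2$ and angular distance $\alpha\in[0,\pi]$. A path between them whose least radius is $s$ has length at least
\[
r_1+r_2-2s+(s+s^2)\alpha .
\]
Equality holds only if the path goes radially inwards, follows a shortest arc of radius $s$, and goes radially outwards. This expression has a unique minimizer $s\in[0,\min(r_1,r_2)]$. The minimizer is $0$ when $\alpha\ge2$, so the case $\alpha=\pi$ causes no ambiguity. Hence geodesics are unique.

For boundary points with $\alpha\le2/3$ the minimizer is $s=1$. Thus boundary arcs of length at most $4/3$ are geodesic. If the players start on the boundary at distance $1$ and Man runs away along it, then simple pursuit with a step less than $1$ keeps the distance equal to $1$ forever. Lion still wins, by Theorem~\ref{th:plane}.

\section{Geodesic Segments}
\label{sec:segments}

A \emph{geodesic segment} in a metric space $(K,d)$ is an isometric image of a compact interval. The space is \emph{uniquely geodesic} if any two points $a,b$ are the endpoints of exactly one geodesic segment. We denote this segment by $[a,b]$ and its constant-speed parametrization by $\gamma_{ab}\colon[0,1]\to K$. A point $x$ belongs to $[a,b]$ exactly when $d(a,x)+d(x,b)=d(a,b)$.

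\begin{lemma}
\label{lem:segments}
Let $(K,d)$ be compact and uniquely geodesic.
\begin{enumerate}
\item The map $(a,b)\mapsto\gamma_{ab}$ is continuous with respect to uniform convergence.
\item For each $\varepsilon>0$ there is $\vartheta>0$ such that, for all $a,b,x\in K$,
\[
\dist(x,[a,b])\ge\varepsilon\quad\Longrightarrow\quad d(a,x)+d(x,b)-d(a,b)\ge\vartheta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is standard \cite[Lemma I.3.12]{BH}. If $(a_k,b_k)\to(a,b)$, then the paths $\gamma_{a_kb_k}$ form a precompact family, and each of their limit points equals $\gamma_{ab}$. Consequently the triples with $\dist(x,[a,b])\ge\varepsilon$ form a compact set. On this set the continuous function $d(a,x)+d(x,b)-d(a,b)$ is positive.
\end{proof}

By a \emph{Finsler metric} on a convex subset of $\R^n$ we mean the distance obtained by minimizing $\int F(\gamma,\dot\gamma)\,dt$ over piecewise $C^1$ paths in this subset. Here $F$ is continuous and each $F(x,\cdot)$ is a symmetric norm. Its \emph{Hamiltonian} is the field of dual norms $F^*(x,\cdot)$. The Euclidean norm and inner product are denoted by $|\cdot|$ and $\ip{\cdot}{\cdot}$.

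\section{General Statement}
\label{sec:statement}

\subsection{Dynamics}

The trajectories of Lion and Man are $1$-Lipschitz maps $L,M\colon[0,\infty)\to K$. A player using a \emph{discrete-time strategy} makes decisions at times $0=t_0<t_1<\cdots$ whose gaps are bounded away from zero. At time $t_k$ he chooses $t_{k+1}$ and his motion on $[t_k,t_{k+1}]$, knowing the play up to $t_k$.

\begin{definition}
\emph{Lion wins} in $K$ if for every $\varepsilon>0$ and all initial positions he has a discrete-time strategy which, against every trajectory of Man, gives $d(L(t),M(t))<\varepsilon$ for some $t$.

\emph{Man escapes} from given initial positions if there are $\rho>0$ and a discrete-time strategy of Man which, against every trajectory of Lion, gives $d(L(t),M(t))\ge\rho$ for all $t$.
\end{definition}

A discrete-time strategy can be played, one interval after another, against any non-anticipative strategy of the opponent. Hence the paradox of two winning players \cite{BLW} does not arise. In particular, if Man escapes, then he also defeats every continuous-time non-anticipative strategy of Lion.

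\subsection{Description of the Strategies}

In a planar space Lion guards a geodesic segment, so that Man cannot come near it. Because the segment is the only shortest path between its ends, Lion regularly gains a free step. He uses this step to pass to a neighbouring segment. In this way the guarded segment sweeps the whole arena.

In dimension at least three Man uses a family of $1$-Lipschitz functions $S(\cdot,e)$, indexed by unit vectors $e$ and close to the linear functions $\ip{\cdot}{e}$. He keeps a lead $S(M,e)-S(L,e)\ge\rho$ by running along a line on which $S(\cdot,e)$ grows at unit rate. In the Euclidean metric he must eventually turn, and turning costs him a part of this lead. In our metric there are small regions where $S(\cdot,e)$ is, up to a constant, a convex combination of other functions $S(\cdot,e_i)$. Man's lead is then at least $\rho$ for one of the $e_i$. Lion's position determines which one, but all these $e_i$ point further inwards than $e$. So Man can stay in a bounded region.

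\subsection{Main results}

\begin{theorem}
\label{th:plane}
Let $(K,d)$ be a compact uniquely geodesic space homeomorphic to a subset of $\R^2$. Then Lion wins in $K$. The time he needs is bounded in terms of $(K,d)$ and $\varepsilon$.
\end{theorem}

\begin{theorem}
\label{th:escape}
Let $n\ge3$, let $K\subset\R^n$ be a convex body, and let $q>1$. There is a Finsler metric $d$ on $K$, with strictly convex norms, such that
\begin{enumerate}
\item $(K,d)$ is uniquely geodesic;
\item $q^{-1}|x-y|\le d(x,y)\le q|x-y|$ for $x,y\in K$, and $d(x,y)=|x-y|$ for $x,y\in\partial K$;
\item Man escapes from every pair of distinct initial positions.
\end{enumerate}
\end{theorem}

The distance $\rho$ that Man maintains depends on the initial positions. The next theorem gives up some initial positions in exchange for locality and smoothness.

\begin{theorem}
\label{th:local}
Let $n$, $K$, $q$ be as in Theorem~\ref{th:escape}, and let $D\subset K$ be an open Euclidean ball. There is a Finsler metric $d$ on $K$, with strictly convex norms, which satisfies statements 1 and 2 of Theorem~\ref{th:escape} and has the following properties. Its Hamiltonian is $C^\infty$ off the zero section, and $d(x,y)=|x-y|$ for all $x,y\in K\setminus D$. Moreover, there is a point $u\in D$ such that Man escapes whenever $M(0)=u\ne L(0)$.
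\end{theorem}

\begin{corollary}
Let $n\ge1$. Lion wins in all uniquely geodesic spaces homeomorphic to compact $n$-manifolds with boundary if and only if $n\le2$.
\end{corollary}

\begin{proof}
Such a space is contractible by Lemma~\ref{lem:segments}. For $n\le2$ it is therefore an arc or a disc, and Theorem~\ref{th:plane} applies. For $n\ge3$ use Theorem~\ref{th:escape}.
\end{proof}

\section{Proof of Theorem~\ref{th:plane}}
\label{sec:plane}

Fix $\varepsilon>0$. We shall bring Lion to a distance less than $5\varepsilon$ from Man. Regard $K$ as a subset of $\R^2$. The metric $d$ and the Euclidean metric are uniformly equivalent on $K$. In this section $\dist$ and $\diam K$ refer to $d$.

Take $\vartheta$ from Lemma~\ref{lem:segments}. Choose positive numbers $\omega$, $h$, $\sigma$, in this order, so that for all points of $K$
\begin{align}
&d(x,y)\ge\varepsilon\ \Longrightarrow\ |x-y|>\omega; \label{eq:omega}\\
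&h\le\min\{\varepsilon/5,\vartheta/10\},\qquad d(x,y)\le h\ \Longrightarrow\ |x-y|\le\omega; \label{eq:h}\\
&3\sigma\le\omega,\qquad |b-b'|\le3\sigma\ \Longrightarrow\ d(\gamma_{ab}(t),\gamma_{ab'}(t))\le h\ \text{ for all } a,t. \label{eq:sigma}
\end{align}

\subsection{Fences}

There is a closed polygonal curve $c$ in $\R^2\setminus K$ which stays within Euclidean distance $\sigma$ of $K$ and has nonzero winding number about the points of $K$. Indeed, take a square grid of mesh less than $\sigma/2$, and add the positively oriented boundaries of all closed squares that meet $K$. Every edge meeting $K$ cancels. The remaining cycle has winding number $1$ about the points of $K$. It is a sum of closed polygonal curves, and one of them is as required, because $K$ is connected.

Divide $c$ by points $c_0,c_1,\dots,c_N=c_0$ into arcs of Euclidean diameter at most $\sigma$. Choose $b_j\in K$ with $|b_j-c_j|\le\sigma$ and $b_N=b_0$. Put $a=b_0$. We call the segments $I_j=[a,b_j]$ \emph{fences}. Note that $|b_j-b_{j+1}|\le3\sigma$ and $I_0=I_N=\{a\}$.

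Let $C_j$ be the closed plane curve which goes straight from $a$ to $c_0$, follows the first $j$ arcs of $c$, goes straight from $c_j$ to $b_j$, and returns to $a$ along $I_j$. Denote its winding number about $x$ by $w_j(x)$.

\begin{lemma}
\label{lem:winding}
Let $x\in K$ and $\dist(x,I_j)\ge\varepsilon$. Then $x\notin C_j$. If $j<N$, then also $x\notin C_{j+1}$ and $w_{j+1}(x)=w_j(x)$. If $j=0$, then $w_j(x)=0$, and if $j=N$, then $w_j(x)\ne0$.
\end{lemma}

\begin{proof}
Let $Z$ be the union of $c$ and the closed Euclidean $\omega$-neighbourhood of $I_j$. Then $C_j\subset Z$, and $x\notin Z$ by \eqref{eq:omega}.

Deform $C_j$ into $C_{j+1}$ as follows. Slide $c_j$ along $c$ to $c_{j+1}$, interpolate linearly in the plane between $\gamma_{ab_j}$ and $\gamma_{ab_{j+1}}$, and join the two moving endpoints by a straight segment. The interpolated paths lie in $Z$ by \eqref{eq:sigma} and \eqref{eq:h}. The straight segment stays within $3\sigma\le\omega$ of $b_j$. So the deformation avoids $x$.

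Finally, $C_0$ is a segment traversed back and forth, and $C_N$ differs from $c$ by such a segment.
\end{proof}

\subsection{Guarding a Fence}

Lion makes decisions at the times $kh$. Put $m_k=M(kh)$ and $l_k=L((k+1)h)$. Lion chooses $l_k$ when he knows $m_k$, and in each sequence consecutive points are at distance at most $h$. If $d(l_k,m_k)<4\varepsilon$, then at time $(k+1)h$ the distance between the players is less than $5\varepsilon$. So we suppose that
\begin{equation}
\label{eq:nocapture}
d(l_k,m_k)\ge4\varepsilon
\end{equation}
at all the steps considered below.

We say that Lion \emph{guards} $I_j$ at step $k$ if $l_k\in I_j$ and both margins
\[
\alpha_k=d(a,m_k)-d(a,l_k),\qquad \beta_k=d(b_j,m_k)-d(b_j,l_k)
\]
are nonnegative. In this case, for $y\in[a,l_k]$,
\[
d(l_k,y)=d(a,l_k)-d(a,y)\le d(a,m_k)-d(a,y)\le d(m_k,y).
\]
Likewise $d(l_k,y)\le d(m_k,y)$ for $y\in[l_k,b_j]$. Therefore \eqref{eq:nocapture} gives $\dist(m_k,I_j)\ge2\varepsilon$, and hence
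\begin{equation}
\label{eq:away}
\dist(M(t),I_j)\ge\varepsilon\qquad\text{for } kh\le t\le(k+1)h .
\end{equation}

\begin{proposition}
\label{prop:advance}
If Lion guards $I_j$, $j<N$, then he can pass to guarding $I_{j+1}$ in at most $1+h^{-1}\diam K$ steps, guarding $I_j$ at all intermediate steps.
\end{proposition}

\begin{proof}
Suppose that $\alpha_k<4h$. Then $d(a,l_k)>2\varepsilon-4h\ge h$, so Lion can move by $h$ along $I_j$ towards $a$. This gives
\[
\alpha_k\le\alpha_{k+1}\le\alpha_k+2h<6h .
\]
By \eqref{eq:away} and the choice of $\vartheta$,
\[
\alpha_{k+1}+\beta_{k+1}=d(a,m_{k+1})+d(m_{k+1},b_j)-d(a,b_j)\ge10h .
\]
Thus $\beta_{k+1}>4h$, and Lion still guards $I_j$. He repeats this move as long as the first margin is less than $4h$. Every repetition brings him closer to $a$ by $h$. So after at most $h^{-1}\diam K$ steps both margins are at least $4h$. The case $\beta_k<4h$ is symmetric.

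Now let $\alpha_k,\beta_k\ge4h$ and $l_k=\gamma_{ab_j}(t)$. Lion moves to $l_{k+1}=\gamma_{ab_{j+1}}(t)$, which is allowed by \eqref{eq:sigma}. Each of Lion, Man and the endpoint of the fence moves by at most $h$. Hence each margin decreases by at most $4h$, and Lion guards $I_{j+1}$.
\end{proof}

\subsection{The Sweep}

Lion first goes to $a$, where he guards $I_0$. He then applies Proposition~\ref{prop:advance} for $j=0,\dots,N-1$.

Consider the integer $w_j(m_k)$, where $I_j$ is the fence guarded at step $k$. By \eqref{eq:away} and Lemma~\ref{lem:winding}, Man does not meet $C_j$ between the times $kh$ and $(k+1)h$. So $w_j(m_{k+1})=w_j(m_k)$. If Lion changes the fence at this step, the same lemma gives $w_{j+1}(m_{k+1})=w_j(m_{k+1})$.

Thus our integer never changes. But it is zero at the beginning of the sweep and nonzero at the end. Therefore \eqref{eq:nocapture} fails at some step of the sweep. The number of steps is bounded in terms of $N$, $h$ and $\diam K$, which completes the proof. \qed

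\section{Proof of Theorems~\ref{th:escape} and~\ref{th:local}}
\label{sec:escape}

Let $\Sp$ be the Euclidean unit sphere in $\R^n$. For a smooth function $g$ on $\Sp$ put
\[
\mathcal{D}g(e)=g(e)\,e+\nabla_{\Sp}\,g(e)\in\R^n,
\]
where $\nabla_{\Sp}$ is the gradient along the sphere. This is the gradient of the positively homogeneous extension of $g$ of degree one. For $g=\ip{v}{\cdot}$ we have $\mathcal{D}g=v$. At a maximum point $e$ of $g$ we have $\mathcal{D}g(e)=g(e)e$.

\subsection{Plates and Their Metric}

\begin{definition}
Let $0<\delta\le1/400$. A \emph{$\delta$-plate} is a pair $(\lambda,\eta)$, where $\lambda$ is a smooth compactly supported function on $\R^n$ and $\eta$ is a smooth odd function on $\Sp$, such that, with $\zeta=\mathcal{D}\eta$,
\begin{enumerate}
\item[(P1)] $|\nabla\lambda|\le2$ and $|\zeta|\le\delta$ (in particular, $|\eta|\le\delta$);
\item[(P2)] for every value $w$ of $\nabla\lambda$ and every $e\in\Sp$, the function
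\[
g(e')=\ip{e'+\eta(e')w}{v},\qquad\text{where}\quad v=\bigl(1+\ip{w}{\zeta(e)}\bigr)e-\ip{w}{e}\,\zeta(e),
\]
attains its maximum over $\Sp$ at $e'=e$.
\end{enumerate}
The \emph{support} of the plate is the support of $\lambda$.
\end{definition}

Consider a finite or countable family of $\delta_i$-plates $(\lambda_i,\eta_i)$ whose supports are pairwise disjoint and lie in the interior of a convex body $K$. Assume that $\delta_i\le\delta\le1/400$, and that $\delta_i\to0$ if the family is infinite. For $x,y,v\in\R^n$ and $e\in\Sp$ put
\begin{align*}
S(x,e)&=\ip{x}{e}+\sum_i\lambda_i(x)\eta_i(e),&
\Phi_e(x)&=x+\sum_i\lambda_i(x)\zeta_i(e),\\
d(x,y)&=\max_{e\in\Sp}\bigl(S(y,e)-S(x,e)\bigr),&
F(x,v)&=\max_{e\in\Sp}\,\ip{\nabla_xS(x,e)}{v}.
\end{align*}
At any point $x$, at most one index contributes to these sums and to their derivatives in $x$. The functions $\lambda_i$ are uniformly bounded. Hence the series converge uniformly together with their first derivatives in $x$. Note that $\Phi_e(x)$ is the value of $\mathcal{D}S(x,\cdot)$ at $e$, and that $S(x,e)=\ip{\Phi_e(x)}{e}$.

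The differential of $\Phi_e$ differs from the identity by at most $2\delta$. So $\Phi_e$ is a $C^1$ diffeomorphism of $\R^n$. We call the curves $t\mapsto\Phi_e^{-1}(z+te)$, $t\in\R$, \emph{$e$-lines}.

\begin{proposition}
\label{prop:metric}
\begin{enumerate}
\item The function $d$ is a metric, and $(1-2\delta)|x-y|\le d(x,y)\le(1+2\delta)|x-y|$. If all $\lambda_i$ vanish at $x$ and $y$, then $d(x,y)=|x-y|$.
\item Every $e$-line is an isometric embedding of $\R$ in $(\R^n,d)$. The $1$-Lipschitz function $S(\cdot,e)$ grows along it at unit rate.
\item The space $(\R^n,d)$ is uniquely geodesic. If $d(x,y)=S(y,e)-S(x,e)$, then $[x,y]$ is a part of the $e$-line through $x$. If $x,y\in K$, then $[x,y]\subset K$.
\item On $\R^n$ and on $K$, the metric $d$ is the Finsler metric of $F$. The norms $F(x,\cdot)$ are strictly convex. For a finite family the Hamiltonian is $C^\infty$ off the zero section.
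\end{enumerate}
\end{proposition}

\begin{proof}
1. The function $d$ is symmetric because $S$ is odd in $e$, and it clearly satisfies the triangle inequality. The estimates hold because $S(\cdot,e)-\ip{\cdot}{e}$ is $2\delta$-Lipschitz for the Euclidean metric. The last claim follows from the definition.

2. Let $\gamma$ be an $e$-line. The identity $S(x,e)=\ip{\Phi_e(x)}{e}$ gives $\frac{d}{dt}S(\gamma(t),e)=1$. Suppose that $\gamma(t)$ lies in the support of a plate $(\lambda,\eta)$, and put $w=\nabla\lambda(\gamma(t))$. Then $\dot\gamma(t)$ is the unique solution of
\[
\dot\gamma+\ip{w}{\dot\gamma}\,\zeta(e)=e .
\]
The vector $v$ from (P2) satisfies $\ip{w}{v}=\ip{w}{e}$. Therefore $\dot\gamma=v/(1+\ip{w}{\zeta(e)})$, and (P2) gives $F(\gamma,\dot\gamma)=1$. Outside the supports this equality is obvious. So every $S(\cdot,e')$ grows along $\gamma$ at rate at most $1$, with equality for $e'=e$. This proves the claim.

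3. Let $e$ attain the maximum in the definition of $d(x,y)$. Applying $\mathcal{D}$ to $S(y,\cdot)-S(x,\cdot)$ at $e$, we get
\[
\Phi_e(y)-\Phi_e(x)=d(x,y)\,e .
\]
Thus an $e$-line joins $x$ to $y$. Now let $d(x,z)+d(z,y)=d(x,y)$. Then the same $e$ attains the maximum in the definition of $d(x,z)$. Hence $\Phi_e(z)=\Phi_e(x)+d(x,z)e$, so $z$ is determined by $d(x,z)$. This proves uniqueness.

The bijection $\Phi_e$ is the identity outside $K$, so it maps $K$ onto $K$. Since $K$ is convex in the Euclidean sense, $[x,y]\subset K$ for $x,y\in K$.

4. The function $F$ is continuous, and each $F(x,\cdot)$ is a norm. The $F$-length of a path from $x$ to $y$ is at least $S(y,e)-S(x,e)$ for every $e$. The $F$-length of $[x,y]$ equals $d(x,y)$. So $d$ is the Finsler metric of $F$.

If $F(x,v_1+v_2)=F(x,v_1)+F(x,v_2)$, then the maxima defining $F(x,v_1)$ and $F(x,v_2)$ are attained at a common $e$. Applying $\mathcal{D}$, we see that the differential of $\Phi_e$ at $x$ maps $v_k$ to $F(x,v_k)e$ for $k=1,2$. Hence $v_1$ and $v_2$ lie on one ray, which proves strict convexity.

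For a finite family, extend $e\mapsto\nabla_xS(x,e)$ to a positively homogeneous map $P_x$ of $\R^n$. It is the identity plus a $2\delta$-Lipschitz map. So it is a diffeomorphism of $\R^n\setminus\{0\}$, and it depends smoothly on $x$. By the proof of statement 2, $F^*(x,P_x(e))=1$ for all $e\in\Sp$. Thus $F^*(x,p)=|P_x^{-1}(p)|$, which is smooth for $p\ne0$.
\end{proof}

\subsection{Tilted Plates}

Fix $0<\delta\le1/400$. Choose $3/4<s_0<s_1<1$ with $(1-s_0)+\sqrt{1-s_0^2}\le\delta$. Choose a smooth odd function $\varphi$ on $[-1,1]$ such that
\[
\varphi=0\ \text{ on }[0,s_0],\qquad \varphi''\le0\ \text{ on }[0,1],\qquad \varphi'=-1\ \text{ on }[s_1,1].
\]
Then $-1\le\varphi'\le0$, and $\varphi(s)=c-s$ on $[s_1,1]$ for a constant $c<1$. Put
\[
C=\max|\varphi''|,\qquad \tau=\frac1{9+3C}.
\]

\begin{lemma}
\label{lem:plate}
Let $u\in\R^n$, and let $a,\nu$ be orthogonal unit vectors. There is a $\delta$-plate $(\lambda,\eta)$, supported in any prescribed neighbourhood of $u$, such that
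\[
\eta(e)=\varphi(\ip{e}{a}),\qquad \lambda(x)=\ip{x-u}{a+\tau\nu}\quad\text{for $x$ near $u$}.
\]
\end{lemma}

\begin{proof}
Let $x^\perp$ be the projection of $x-u$ to the hyperplane orthogonal to $a$. On this hyperplane take a smooth function $\chi$ with values in $[0,1]$ which has small support and equals $1$ near the origin. Take a smooth compactly supported function $\psi$ on $\R$ with $\psi(t)=t$ near $0$ and $-\tau\le\psi'\le1$. Replacing $\psi(t)$ by $k^{-1}\psi(kt)$ with large $k$, we make its support small and ensure that $\max|\psi|\cdot\max|\nabla\chi|\le\tau$. Put
\[
\lambda(x)=\chi(x^\perp)\,\psi(\ip{x-u}{a+\tau\nu}).
\]
This function has the required support and the required form near $u$. The component of $\nabla\lambda$ along $a$ is $\chi\psi'\in[-\tau,1]$. The orthogonal component has length at most $2\tau$. So every value $w$ of $\nabla\lambda$ satisfies
\begin{equation}
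\label{eq:w}
\ip{w}{a}\le1,\qquad |w-ta|\le3\tau\quad\text{for some }t\in[0,1].
\end{equation}
In particular, $|w|\le2$. With $s=\ip{e}{a}$ we have
\[
\zeta(e)=\varphi(s)e+\varphi'(s)(a-se).
\]
Since $|a-se|=\sqrt{1-s^2}$, the choice of $s_0$ gives $|\zeta|\le\delta$. This proves (P1).

Let us check (P2). Substituting the formula for $\zeta$, we find
\[
v=\bigl(1+\ip{w}{a}\varphi'(s)\bigr)e-\ip{w}{e}\varphi'(s)\,a .
\]
Put $s'=\ip{e'}{a}$. Since $\ip{w}{v}=\ip{w}{e}$, we have $g(e')=\ip{e'}{v}+\varphi(s')\ip{w}{e}$. Therefore
\begin{equation}
\label{eq:key}
g(e')-g(e)=-\tfrac12\bigl(1+\ip{w}{a}\varphi'(s)\bigr)|e'-e|^2+\ip{w}{e}\,B,
\end{equation}
where $B=\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)$. The first term on the right is nonpositive by \eqref{eq:w}.

If $|e'-e|\ge1/4$, a crude estimate suffices. The definition of $v$ gives $|v-e|\le4\delta$, so
\[
g(e')-g(e)\le\ip{e'-e}{e}+8\delta+4\delta\le-\tfrac1{32}+12\delta<0 .
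\]

Let $|e'-e|<1/4$. If $|s|,|s'|\le3/4$, then $B=0$, and we are done. Otherwise $s$ and $s'$ are both greater than $1/2$ or both less than $-1/2$. The right side of \eqref{eq:key} does not change when $(e,e')$ is replaced by $(-e,-e')$. So we may assume that $s,s'>1/2$. Then
\[
-\tfrac12\,C\,|e'-e|^2\le B\le0 .
\]
If $\ip{w}{e}\ge0$, we are done again. If $\ip{w}{e}<0$, then \eqref{eq:w} gives $0>\ip{w}{e}\ge t/2-3\tau$. Hence $\ip{w}{e}\ge-3\tau$, $t<6\tau$ and $\ip{w}{a}\le9\tau$. Now \eqref{eq:key} yields
\[
g(e')-g(e)\le-\tfrac12(1-9\tau-3C\tau)|e'-e|^2=0. \qedhere
\]
\end{proof}

\subsection{Turning at a Plate}

Suppose that the plate of Lemma~\ref{lem:plate} belongs to our family. For $x$ near $u$ and all $e\in\Sp$ we have
\begin{equation}
\label{eq:linear}
S(x,e)=\ip{u}{e}+\ip{x-u}{p(e)},\qquad\text{where}\quad p(e)=e+\varphi(\ip{e}{a})(a+\tau\nu).
\end{equation}
The map $p$ sends the cap $\{e:\ip{e}{a}>s_1\}$ into the hyperplane $H=\{y:\ip{y}{a}=c\}$.

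Think of $\nu$ as the outward direction. For a small angle $\beta>0$ and a unit vector $\xi\perp\nu$ put
\[
e^+=\cos\beta\;a+\sin\beta\;\nu,\qquad e^-(\xi)=\cos\beta\;\xi-\sin\beta\;\nu .
\]
Man will arrive with a direction close to $e^+$ and leave with a direction close to some $e^-(\xi)$. The next lemma is the place where the dimension matters.

\begin{lemma}
\label{lem:turn}
Let $n\ge3$. There are $\beta\in(0,\pi/4)$ and $\mu\in(0,1)$, independent of $u,a,\nu$, with the following property. Suppose that a set $E\subset\Sp$ contains a point within $\mu$ of $e^-(\xi)$ for every unit vector $\xi\perp\nu$. Then $\conv p(E)$ contains
\begin{enumerate}
\item the Euclidean ball of radius $\mu$ about the origin;
\item the point $p(e)$ for every $e\in\Sp$ with $|e-e^+|\le\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of all $p(\xi)$, where $\xi\perp\nu$ is a unit vector, is symmetric about the origin. It spans $\R^n$. Indeed, $p(\xi)=\xi$ when $|\ip{\xi}{a}|\le3/4$, and for $n\ge3$ these vectors span the hyperplane orthogonal to $\nu$. In addition, $\ip{p(a)}{\nu}=\tau(c-1)\ne0$. Hence the origin is interior to the convex hull of finitely many points $p(\xi)$. After a small perturbation of these points, their hull still contains a fixed ball about the origin. So the first statement holds for all sufficiently small $\beta$ and $\mu$.

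Choose $\kappa\in(0,\pi/2)$ with $\cos\kappa>s_1$. Fix $\beta$ so small that, in addition,
\begin{equation}
\label{eq:beta}
\cos\beta\cos\kappa>s_1,\qquad 2\sin\beta<\tau\cos\beta\,(1-\cos\kappa).
\end{equation}
Complete $a,\nu$ to an orthonormal basis by vectors $b_1,\dots,b_{n-2}$. Put
\[
\xi_i^\pm=\cos\kappa\;a\pm\sin\kappa\;b_i,\qquad p_0=p(e^-(a)).
\]
The vectors $e^+$, $e^-(a)$ and $e^-(\xi_i^\pm)$ lie in the open cap $\ip{e}{a}>s_1$. On this cap $p(e)=e+(c-\ip{e}{a})(a+\tau\nu)$. Therefore
\begin{align*}
p(e^-(\xi_i^\pm))&=p_0+\tau\cos\beta\,(1-\cos\kappa)\,\nu\pm\cos\beta\sin\kappa\;b_i,\\
p(e^+)&=p_0+2\sin\beta\;\nu .
\end{align*}
The point $p_0$ and the points $p(e^-(\xi_i^\pm))$ are the vertices of an $(n-1)$-dimensional pyramid in $H$ with apex $p_0$. By \eqref{eq:beta}, the point $p(e^+)$ lies on its axis, strictly between the apex and the base. So it is an interior point of the pyramid relative to $H$.

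If all these unit vectors are perturbed slightly, they remain in the cap, so their images remain in $H$. The inclusion therefore persists, and the second statement holds for small $\mu$. The constants do not depend on the frame, since everything is invariant under Euclidean isometries.
\end{proof}

\subsection{Traps}

From now on $n\ge3$. Let $D\subset K$ be an open Euclidean ball, and let $\Sigma\subset D$ be a concentric sphere. Denote by $\nu_u$ its outer unit normal at $u$.

Take a unit tangent vector $\xi$ at $u\in\Sigma$, and follow the great circle in this direction through the angle $2\beta$. We arrive at a point $u'$ with a unit tangent vector $a'$. The chord makes the angle $\beta$ with the circle at both ends:
\begin{equation}
\label{eq:chord}
\frac{u'-u}{|u'-u|}=\cos\beta\;\xi-\sin\beta\;\nu_u=\cos\beta\;a'+\sin\beta\;\nu_{u'} .
\end{equation}

Choose a finite set $U\subset\Sigma$ of \emph{nodes}, and one unit tangent vector $a_u$ at each node. Let $p_u$, $e_u^+$ and $e_u^-(\xi)$ correspond to the frame $(a_u,\nu_u)$. Define the set of \emph{exits} from $u$ by
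\[
E_u=\Bigl\{e=\frac{u'-u}{|u'-u|}\ :\ u'\in U\setminus\{u\},\ \ |e-e^+_{u'}|\le\mu\Bigr\}.
\]
The pairs $(u,a_u)$ can be made as dense as we wish in the compact unit tangent bundle of $\Sigma$, with all the points $u$ distinct. By \eqref{eq:chord} and uniform continuity, for a sufficiently dense choice every $e_u^-(\xi)$ lies within $\mu$ of a point of $E_u$. We fix such a choice, so that Lemma~\ref{lem:turn} applies to each $E_u$.

At each node $u$ put the plate of Lemma~\ref{lem:plate} with the frame $(a_u,\nu_u)$. Take the supports pairwise disjoint and contained in $D$. We call this finite family a \emph{$\delta$-trap in $D$}.

\begin{proposition}
\label{prop:escape}
Suppose that the family of plates defining $d$ contains a trap. If Man starts at one of its nodes and Lion starts at any other point of $K$, then Man escapes in $(K,d)$.
\end{proposition}

\begin{proof}
Choose $r\in(0,d(L(0),M(0))]$ so small that, for every node $u$ of the trap, \eqref{eq:linear} holds when $d(x,u)\le r$. Put
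\[
\rho=\frac{\mu r}4,\qquad W_u(x)=\max_{e\in E_u}\bigl(S(u,e)-S(x,e)\bigr).
\]
By \eqref{eq:linear},
\begin{equation}
\label{eq:support}
W_u(x)=\max\bigl\{\ip{u-x}{y}:\ y\in\conv p_u(E_u)\bigr\}\qquad\text{if } d(x,u)\le r .
\end{equation}
Call a position \emph{safe} if Man is at a node $u$ and Lion is at a point $x$ such that
\[
d(x,u)\ge r/2\qquad\text{or}\qquad W_u(x)\ge\rho .
\]
The initial position is safe. We show how Man passes from one safe position to another while keeping the distance at least $\rho$.

If $d(x,u)>r$, Man waits for the time $r/2$. The distance remains at least $r/2\ge\rho$, and the new position is safe.

Let $d(x,u)\le r$. We claim that $W_u(x)\ge\rho$. Only the case $d(x,u)\ge r/2$ needs a proof. In this case \eqref{eq:support} and the first statement of Lemma~\ref{lem:turn} give
\[
W_u(x)\ge\mu|u-x|\ge\mu\,d(x,u)/2\ge\rho .
\]
So Man can choose an exit $e\in E_u$ with $S(u,e)-S(x,e)\ge\rho$. Let $u'$ be the node to which it points. All the functions $\lambda_i$ vanish at the nodes, and therefore
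\[
d(u,u')=|u'-u|=S(u',e)-S(u,e).
\]
Man runs at unit speed along $[u,u']\subset K$. By Proposition~\ref{prop:metric}, $S(M,e)$ grows at unit rate, while $S(L,e)$ grows at rate at most $1$. Thus during the whole run
\[
d(L,M)\ge S(M,e)-S(L,e)\ge\rho .
\]

Let $x'$ be Lion's position when Man reaches $u'$. If $d(x',u')>r$, the position is safe. Otherwise, by \eqref{eq:linear},
\[
\ip{u'-x'}{p_{u'}(e)}=S(u',e)-S(x',e)\ge\rho .
\]
Since $|e-e^+_{u'}|\le\mu$, the second statement of Lemma~\ref{lem:turn} gives $p_{u'}(e)\in\conv p_{u'}(E_{u'})$. By \eqref{eq:support}, $W_{u'}(x')\ge\rho$. The position is safe again.

The waits and the runs have only finitely many possible durations, all of them positive. So we have described a discrete-time strategy on the whole half-line.
\end{proof}

\subsection{The Last Step}

Choose $\delta\le1/400$ with $q^{-1}\le1-2\delta$ and $1+2\delta\le q$.

To prove Theorem~\ref{th:local}, put a single $\delta$-trap in $D$, and apply Propositions~\ref{prop:metric} and~\ref{prop:escape}.

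To prove Theorem~\ref{th:escape}, choose open balls $D_1,D_2,\dots$ whose closures are pairwise disjoint and lie in the interior of $K$, whose radii tend to zero, and whose union is dense in $K$. Such balls are obtained by running through a countable base of the interior of $K$ and putting a small ball into every basic set that misses the previous balls. Put a $(\delta/j)$-trap in $D_j$. Proposition~\ref{prop:metric} applies to the family of all these plates. It gives all the claims of the theorem except statement~3.

Let $\Delta=d(L(0),M(0))>0$, and choose $e$ with $S(M(0),e)-S(L(0),e)=\Delta$. If Man starts in some $D_j$, he first runs along the $e$-line until he reaches $\partial D_j$. During this run $S(M,e)-S(L,e)\ge\Delta$. So we may assume that he stands at a point $z\in K$ outside all the open balls $D_j$, at distance at least $\Delta$ from Lion.

The closures of finitely many of these balls cannot cover a neighbourhood of $z$ in $K$, since they are disjoint, lie in the interior of $K$, and do not contain $z$ in their interiors. By density, every neighbourhood of $z$ meets infinitely many $D_j$. As the radii tend to zero, some trap has a node $u$ with $d(z,u)\le\Delta/3$. Man runs to $u$ along a geodesic segment, and the distance between the players remains at least $\Delta/3$. From there he escapes by Proposition~\ref{prop:escape}. \qed

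\end{document}
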